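\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opi}{\overline{\pi}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{How many classes can be counted from the empirical degrees\\ in the Stochastic Block Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model selection from the degrees in the Stochastic Block Model \citep{cdr} assumes that the classes have distinct mean degrees. We study what remains possible without this assumption. In any fixed model whose connection matrix has distinct rows, the degrees still give the number of classes. We then let this number grow in the planted partition model with equal proportions, where all mean degrees are equal. The two connection probabilities are unknown and their difference is bounded away from zero. We prove a sharp threshold at
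\[ \Lambda_n=\left(\tfrac25\,(\ln n)^2\ln\ln n\right)^{1/5}. \]
The number of classes can be found exactly from the $n$ degrees, with probability tending to one, uniformly over the models with at most $e^{(1-\eps)\Lambda_n}$ classes. If up to $e^{(1+\eps)\Lambda_n}$ classes are allowed, the worst-case error probability of every degree-based estimator tends to one.
\end{abstract}

\section{Introduction}

The Stochastic Block Model (SBM) of \citet{holland} describes a network whose $n$ nodes fall independently into $Q$ hidden classes, the probability of an edge depending on the classes of its ends. Choosing $Q$ is the first step of an analysis. When the whole graph is available, consistent methods are provided by \citet{lei}, \citet{wangbickel} and \citet{jin}, among others. The last article also contains lower bounds.

\citet{cdr}, extending an idea of \citet{snijders}, showed that much can be done with the $n$ degrees only. Their Largest Gaps algorithm classifies the nodes, under conditions which allow up to order $\sqrt{n/\ln n}$ classes. In a fixed model, a criterion built on the same gaps selects $Q$. \citet{brault} adapted the method to the Latent Block Model, including the selection of a growing number of classes. These results require \emph{separability}: distinct classes must have distinct mean degrees. For tied classes, \citet[Appendix B of the arXiv version]{cdr} turn to the numbers of common neighbors. This is natural, since the law of a single degree is the same in two tied classes.

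Our purpose is to find out how far model selection from the degrees can be pushed without separability. The starting point is that the class sizes are random. Their fluctuations move the degrees of a whole class by an amount of order $\sqrt n$. This is too little to open a gap, but it leaves a trace in the empirical distribution of the degrees. We show that this trace determines $Q$ in every fixed model whose connection matrix has distinct rows.

The main question is then how many classes can be counted in this way. We answer it in the dense planted partition model with equal proportions and unknown connection probabilities. There, every degree has the same binomial law as in an Erd\H{o}s--R\'enyi graph. The largest number of classes which can be counted exactly turns out to be
\[ \exp\left\{\left((2/5)^{1/5}+o(1)\right)(\ln n)^{2/5}(\ln\ln n)^{1/5}\right\}. \]
It is larger than every power of $\ln n$ and smaller than every power of $n$. The lower bound applies to all functions of the degree sequence. To our knowledge, neither bound has an earlier counterpart in the literature on degree-based inference.

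The threshold comes from two facts. First, the degrees reveal about $\ln n/\ln Q$ empirical moments of the class sizes, which are nearly Gaussian. Second, about $(\ln Q)^{3/2}/\sqrt{\ln\ln Q}$ empirical moments of a Gaussian sample are necessary and sufficient to find its size $Q$.

The closest work on the first fact concerns Gaussian mixtures observed through independent data. We borrow the treatment of an unknown variance from \citet{lindsay}, and the use of denoised moments and moment matching from \citet{wuyang}. The latter estimate mixtures with up to order $\ln n/\ln\ln n$ components. \citet{liuzhang} and \citet{gassiat} study the estimation of the order, in the worst case over separated locations. In our problem the data are dependent, the locations are random, and there are far more components than available moments. We therefore isolate only the extreme component, and measure its weight $1/Q$. The lower bound also uses the enumeration formula of \citet{mw} and an inequality of \citet{han}.

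Section \ref{model} introduces the model, the algorithm (called EC) and the main results. The consistency of EC is established in Section \ref{upper}, and the matching lower bound in Section \ref{lower}. Section \ref{fixed} deals with a general fixed model. A polynomial inequality and a local limit theorem are proved in the appendices.

\section{The Stochastic Block Model without separability}\label{model}

\subsection{Model}

Write $[n]=\{1,\dots,n\}$. The labels $Z_1,\dots,Z_n$ are i.i.d.\ in $[Q]$, with positive proportions $\alpha_1,\dots,\alpha_Q$. Given $Z$, the edge indicators $X_{ij}=X_{ji}$, $i<j$, are independent Bernoulli variables with parameters $\pi_{Z_iZ_j}$, where $(\pi_{rs})$ is symmetric. Class $r$ is denoted by $\mathcal C_r$ and its size by $N_r$. We observe only
\[ D=(D_1,\dots,D_n),\qquad D_i=\sum_{j\ne i}X_{ij}. \]
Separability means that the numbers $\opi_r=\sum_s\alpha_s\pi_{rs}$ are distinct. It is never assumed here.

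\begin{dfn}
The planted partition model $(Q,p,q)$ is the SBM with $\alpha_r=1/Q$, $\pi_{rr}=p$, and $\pi_{rs}=q$ for $r\neq s$. The law of its degree sequence is denoted by $\Pb^n_{Q,p,q}$.
\end{dfn}

\paragraph{Notations.} We put $L=\ln n$ and $J^*(\ell)=\ell^{3/2}/\sqrt{\ln \ell}$. The sequence $\Lambda_n=(\frac25L^2\ln L)^{1/5}$ satisfies, for every fixed $c>0$,
\begin{equation}\label{scale}
 \ell J^*(\ell)\sim c^{5/2}\ln n\qquad\text{when }\ell=c\Lambda_n .
\end{equation}
The $j$-th moment of a measure $\nu$ is $m_j(\nu)$, and $\nu(a,\infty)$ is the mass of an open half-line. Gaussian laws $\Nor(a,s)$ may have variance $s=0$. We write $T_m$ for the Chebyshev polynomial of degree $m$, $|\cdot|$ for the Euclidean norm and $\TV$ for the total variation distance. ``With high probability'' (w.h.p.) means with probability tending to one. Inequalities are meant for $n$ large enough, and the constant $C$ may change from line to line.

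\subsection{Degree distribution}

In the planted partition model, define
\begin{equation}\label{params}
 \tau=\frac{p-q}{\sqrt Q},\qquad \opi=q+\frac{p-q}{Q},\qquad \sigma^2=\opi(1-\opi)-\tau^2\Big(1-\frac1Q\Big).
\end{equation}
Each $D_i$ is binomial with parameters $(n-1,\opi)$. Conditionally on all the labels, however, a node $i\in\mathcal C_r$ satisfies
\begin{equation}\label{meanvar}
\begin{aligned}
 \mu_i:=\E(D_i|Z)&=n\opi-p+(p-q)(N_r-n/Q),\\
 \mathrm{Var}(D_i|Z)&=(n-1)\sigma^2+O(1+|N_r-n/Q|).
\end{aligned}
\end{equation}
We need the following standard approximation of the multinomial law; see \citet{carter} for finer results.

\begin{prop}\label{coupling}
If $Q=n^{o(1)}$, the class sizes can be coupled with i.i.d.\ standard Gaussian variables $\xi_1,\dots,\xi_Q$, of average $\overline\xi$, so that w.h.p.
\begin{equation}\label{cpl}
 \sum_{r}\left|N_r-n/Q-\sqrt{n/Q}\,(\xi_r-\overline\xi)\right|\le Q .
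\end{equation}
\end{prop}

\begin{proof}
Add independent uniform variables on $[-\frac12,\frac12]$ to $N_1,\dots,N_{Q-1}$, and subtract their sum from $N_Q$. This moves the vector by at most $Q$ in $\ell^1$ norm. W.h.p.\ all coordinates are within $L\sqrt n$ of $n/Q$. On this set, by Stirling's formula, the density of the first $Q-1$ coordinates equals that of $(n/Q+\sqrt{n/Q}(\xi_r-\overline\xi))_{r<Q}$ up to a relative error $(QL)^{O(1)}/\sqrt n$. The total variation distance thus vanishes, and a maximal coupling gives the result.
\end{proof}

Hence the centered degrees, divided by $\sqrt n$, resemble a Gaussian mixture with variance $\sigma^2$, weights $1/Q$ and locations $\tau(\xi_r-\overline\xi)$.

\subsection{Extreme Class algorithm}

The algorithm removes as much Gaussian noise as the moments allow, and then weighs the rightmost group of what is left. Fix $\eps\in(0,\frac12]$ and set
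\begin{equation}\label{tuning}
 \ell=(1-\eps)\Lambda_n,\qquad K=e^{\ell},\qquad J=\lfloor(1-\eps)L/\ell\rfloor .
\end{equation}

\subsubsection*{Algorithm}
\begin{itemize}
\item Compute $\widehat m_j=\frac1n\sum_i\big((D_i-\overline D)/\sqrt n\big)^j$ for $j\in[J]$, where $\overline D$ is the average degree.
\item Consider the pairs formed by a probability measure $\nu$ on $[-L,L]$ and a number $s\in[0,1]$ such that
\[ |m_j(\nu*\Nor(0,s))-\widehat m_j|\le n^{-1/2+\eps/4}\quad\text{for all }j\in[J]. \]
They form a compact set. Choose a pair $(\widehat\nu,\widehat s)$ with the largest $s$. If there is none, return $1$.
\item Let $\widehat x=\inf\{x:\widehat\nu(x,\infty)\le1/(2K)\}$, and let $\widehat\omega$ be the standard deviation of $\widehat\nu$.
\item Return the integer $\widehat Q$ closest to $1/\widehat\nu\big([\widehat x-\widehat\omega\ell^{-6},\infty)\big)$.
\end{itemize}

\subsection{Main results}

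For $\eta\in(0,1)$, let $\Theta_\eta=\{(p,q)\in[0,1]^2:|p-q|\ge\eta\}$.

\begin{theorem}\label{thup}
For all $\eps\in(0,\frac12]$ and $\eta\in(0,1)$, the EC algorithm satisfies
\[ \sup_{2\le Q\le e^{(1-\eps)\Lambda_n}}\ \sup_{(p,q)\in\Theta_\eta}\Pb^n_{Q,p,q}(\widehat Q\neq Q)\xrightarrow[n\to\infty]{}0 . \]
\end{theorem}

\begin{theorem}\label{thlow}
Let $\eps>0$ and let $Q,p,q$ depend on $n$. Assume that $(1+\eps)\Lambda_n\le\ln Q=o(\ln n)$, and that $p$ and $q$ converge to distinct limits in $(0,1)$. Then there exist $p'=p+O(1/Q)$ and $q'=q+O(1/Q)$ such that
\[ \TV\big(\Pb^n_{Q,p,q},\,\Pb^n_{Q+1,p',q'}\big)\xrightarrow[n\to\infty]{}0 . \]
\end{theorem}

\begin{cor}
Let $\eta\in(0,1)$. Taking the infimum over all functions $\check Q$ of the degree sequence,
\[ \lim_{n\to\infty}\ \inf_{\check Q}\ \sup_{2\le Q\le e^{c\Lambda_n}}\ \sup_{(p,q)\in\Theta_\eta}\Pb^n_{Q,p,q}(\check Q\ne Q)=\begin{cases}0&\text{if }0<c<1,\\1&\text{if }c>1.\end{cases} \]
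\end{cor}

\begin{proof}
The first case follows from Theorem \ref{thup}. If $c>1$, start from $Q=\lceil e^{(1+c)\Lambda_n/2}\rceil$ and an interior point of $\Theta_\eta$, and apply Theorem \ref{thlow} a fixed number $m$ of times. We get $m+1$ admissible models with different numbers of classes, at vanishing mutual distances. The lower limit is therefore at least $1-1/(m+1)$, for every $m$.
\end{proof}

The last result holds for arbitrary proportions and connection probabilities. Let $\widetilde Q$ be the smallest $k$ such that some mixture of $k$ Gaussian laws is within Kolmogorov distance $n^{-1/4}$ of the empirical distribution of $(D_i/\sqrt n)_i$. This is a minimum distance rule of a classical kind \citep{donoho}.

\begin{theorem}\label{thfix}
In every fixed SBM whose connection matrix has pairwise distinct rows, $\Pb(\widetilde Q=Q)\to1$.
\end{theorem}

The condition on the rows is necessary: two classes with the same row can be merged without changing the law of the graph.

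\section{Consistency proof of the EC algorithm}\label{upper}

We use the values \eqref{tuning}. To obtain uniformity, we work along an arbitrary sequence of parameters with $2\le Q\le K$ and $(p,q)\in\Theta_\eta$. Since $J=L^{3/5+o(1)}$, quantities of the form $K^{O(1)}$ or $L^{O(J)}$ are $n^{o(1)}$.

Let $x_1>\dots>x_Q$ be the ordered values of $\mathrm{sign}(\tau)(\xi_r-\overline\xi)$, so that $x_1\ge0$. Let $\nu_x$ be the uniform measure on the points $x_r$, and $\nu_0$ the uniform measure on the points $|\tau|x_r$.

\subsection{A favorable event}

Put $M=\ell/(\ln\ell)^2$ and $\gamma=(\ln\ell-4\ln\ln\ell)/\sqrt{2\ell}$.

\begin{prop}\label{ideal}
The following properties hold w.h.p.:
\begin{enumerate}[(a)]
\item $\max_r|x_r|\le\sqrt{2\ell}$;
\item $x_1-x_2\ge1/\ell$ and $m_2(\nu_x)\ge1/\ell$;
\item $\sum_r e^{(x_r^2-x_1^2)/2}\le\ell^2$;
\item at most $M$ of the $x_r$ exceed $x_1-\gamma$.
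\end{enumerate}
\end{prop}

\begin{proof}
By symmetry we may take $\tau>0$. A union bound shows that (a) fails with probability $O(\ell^{-1/2})$. For (b), pass to a subsequence on which $Q$ is constant or tends to infinity. In the first case both variables are a.s.\ positive with a fixed law. In the second, $m_2(\nu_x)\to1$ in probability and $\sqrt{2\ln Q}(x_1-x_2)$ tends in law to an exponential variable.

For (c), the sum $\sum_re^{x_r^2/2}\one_{|x_r|\le\sqrt{2\ell}}$ has mean at most $2Q\sqrt\ell$, so it is at most $Q\ell$ w.h.p. It remains to check that $e^{x_1^2/2}\ge Q/\ell$ w.h.p. This is trivial if $Q\le\ell$. Otherwise it follows from the classical estimate $x_1^2/2=\ln Q-\frac12\ln\ln Q+O_{\Pb}(1)$.

For (d) we may assume $Q>M$. Let $\overline\Phi$ be the Gaussian tail function and define $u\in[0,\sqrt{2\ell}]$ by $Q\overline\Phi(u)=\ln\ell$. Then $\max_r\xi_r\ge u$ w.h.p. The Gaussian hazard rate is at most $u+1$ on $(-\infty,u]$. Hence the mean number of $\xi_r$ above $u-\gamma$ is at most $e^{\gamma(\sqrt{2\ell}+1)}\ln\ell\sim\ell/(\ln\ell)^3=o(M)$, and Markov's inequality applies.
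\end{proof}

Let $A_n$ be the event that \eqref{cpl} and (a)--(d) all hold.

\subsection{Concentration of the empirical moments}

\begin{prop}\label{moments}
W.h.p., $\max_{j\le J}|\widehat m_j-m_j(\nu_0*\Nor(0,\sigma^2))|\le n^{-1/2+o(1)}$.
\end{prop}

\begin{proof}
Condition on values of $Z$ and $\xi$ in $A_n$. Put $U_i=(D_i-n\opi)/\sqrt n$ and, for complex $z$ with $|z|=1$,
\[ \varphi_n(z)=\frac1n\sum_ie^{zU_i},\qquad \varphi(z)=e^{\sigma^2z^2/2}\int e^{zx}\,d\nu_0(x). \]
By (a), $|\varphi|\le n^{o(1)}$. Expanding the Laplace transforms of the edges and using \eqref{meanvar} and \eqref{cpl}, we get, uniformly for $|z|\le2$,
\[ \E e^{zU_i}=\exp\big(z\tau(\xi_{Z_i}-\overline\xi)+\sigma^2z^2/2+O(n^{-1/2+o(1)})\big). \]
Moreover $\sum_r|N_r/n-1/Q|\le n^{-1/2+o(1)}$. Thus $|\E\varphi_n-\varphi|\le n^{-1/2+o(1)}$.

Two degrees share only the variable $X_{ij}$, and $e^{zX_{ij}/\sqrt n}$ has variance $O(1/n)$. So the covariance of $e^{zU_i}$ and $e^{zU_j}$ has modulus at most $n^{-1+o(1)}$ for $i\ne j$. By Markov's inequality, w.h.p.\ $\varphi_n-\varphi$ has norm at most $n^{-1/2+o(1)}$ in $L^2$ of the unit circle. This norm bounds each Taylor coefficient. In particular $|\overline U|\le n^{-1/2+o(1)}$, because $\nu_0$ is centered. The same $L^2$ bound therefore holds for $e^{-z\overline U}\varphi_n-\varphi$. The $j$-th coefficient of this function is the required difference divided by $j!$, and $J!=n^{o(1)}$.
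\end{proof}

\subsection{Isolation of the extreme class}

The next polynomial vanishes at the few atoms close to $x_1$ and is damped on the others by a Chebyshev factor. This device is familiar from the analysis of the Lanczos method \citep{saad}. An additional factor accounts for the Gaussian density of the atoms.

\begin{lemma}\label{poly}
On $A_n$ there is a real polynomial $P$ such that $2\deg P+2\le J$, $P(x_1)=1$, $P\ge1$ on $[x_1,\infty)$, all complex roots of $P$ are at distance at least $1/\ell$ from $x_1$, and
\[ \sum_{r\ge2}P(x_r)^2\le K^{-1-\eps+o(1)}. \]
\end{lemma}

\begin{proof}
Let $m=\lceil(1+\eps)J^*(\ell)/2\rceil$ and $k=\lceil\ell^{5/4}\rceil$. Take $P=P_0/P_0(x_1)$, where
\[ P_0(x)=T_m\Big(1+\frac{x-x_1+\gamma}{\sqrt{2\ell}}\Big)\Big(1+\frac{x^2}{4k}\Big)^{k}\prod_{r\ge2:\ x_r>x_1-\gamma}(x-x_r). \]
By (d) and \eqref{scale}, $2\deg P+2\sim(1+\eps)(1-\eps)^{5/2}L/\ell$, which is less than $J$. All factors are positive and increasing on $[x_1,\infty)$. The claim on the roots follows from (b) and $\gamma\geq1/\ell$.

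Let $x_r\le x_1-\gamma$. By (a), the argument of $T_m$ at $x_r$ lies in $[-1,1]$, whereas at $x_1$
\[ T_m\big(1+\gamma/\sqrt{2\ell}\big)^2=\exp\big((2+o(1))m\sqrt{\ln\ell/\ell}\big)=K^{1+\eps+o(1)}. \]
For $|x|\le\sqrt{2\ell}$ the second factor equals $e^{x^2/4+O(\ell^{3/4})}$. The last factor contributes at most $(2\ell\sqrt{2\ell})^M=K^{o(1)}$ to $|P(x_r)|$. Hence $P(x_r)^2\le K^{-1-\eps+o(1)}e^{(x_r^2-x_1^2)/2}$, and we sum with (c).
\end{proof}

Put $w=K^{-\eps/4}$ and $e_n=K^{-1-\eps/3}/Q$. Note that $Q^2e_n\to0$ and $Ke_n\to0$.

\begin{prop}\label{plateau}
On $A_n$, let $\rho$ be a probability measure whose first $J$ moments are within $n^{-\eps/5}$ of those of $\nu_x$. Then $\rho(x_1+w,\infty)\le e_n$, and
\[ |\rho(a,\infty)-1/Q|\le e_n\quad\text{for all }a\in[x_1-\ell^{-4},\,x_1-w]. \]
\end{prop}

\begin{proof}
Write $P(x)=\prod_z\big(1+\frac{x-x_1}{x_1-z}\big)$, the product being over at most $\ell^2$ roots $z$. This shows that for $|x-x_1|\le\ell^{-4}$ we have $\frac12\le P\le2$, $|P'|\le2\ell^3$ and $|P''|\le2\ell^6$. It also shows that the absolute values of the coefficients of
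\[ \psi(x)=(x-x_1)^2P(x)^2\qquad\text{and}\qquad f(x)=\big(1-2P'(x_1)(x-x_1)\big)P(x)^2 \]
have sum at most $\ell^{O(J)}=n^{o(1)}$. Both polynomials have degree at most $J$. Their integrals under $\rho$ and $\nu_x$ thus differ by at most $n^{-\eps/6}$. By Lemma \ref{poly} and (a),
\begin{equation}\label{psi}
 w^{-2}\int\psi\,d(\rho+\nu_x)\le K^{-1-\eps/2+o(1)}/Q=o(e_n).
\end{equation}
The first claim follows, since $\one_{(x_1+w,\infty)}\le w^{-2}\psi$.

We now check that $|f-\one_{(a,\infty)}|\le Cw^{-2}\psi$ on the real line. If $|x-x_1|\ge w$, each of the two terms satisfies this bound, because $\ell^3\le1/w$ and $P\ge\frac12$ on $(a,\infty)$. If $|x-x_1|<w$, the indicator equals $1$. As $f(x_1)=1$ and $f'(x_1)=0$, we then have $|f(x)-1|\le C\ell^6(x-x_1)^2\le Cw^{-2}\psi(x)$. Finally $\nu_x(a,\infty)=1/Q$ by (b). Integrating under both measures and using \eqref{psi} proves the second claim.
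\end{proof}

\subsection{Proof of Theorem \ref{thup}}

Assume $A_n$ and the conclusion of Proposition \ref{moments}. The pair $(\nu_0,\sigma^2)$ is then admissible in the algorithm, so $\widehat s\ge\sigma^2$. Let $\widetilde\nu$ be the image of $\widehat\nu$ under $x\mapsto x/|\tau|$, and put
\[ t=(\widehat s-\sigma^2)/\tau^2,\qquad\rho=\widetilde\nu*\Nor(0,t). \]
The first $J$ moments of $\widehat\nu*\Nor(0,\widehat s)$ and $\nu_0*\Nor(0,\sigma^2)$ differ by at most $2n^{-1/2+\eps/4}$. The common factor $\Nor(0,\sigma^2)$ is removed by integrating the Hermite polynomials $u\mapsto\E(u+\mathrm i\sigma G)^j$, where $G$ is standard Gaussian. This multiplies the error by at most $J^{O(J)}=n^{o(1)}$. Rescaling multiplies it by at most $(\sqrt K/\eta)^J\le n^{(1-\eps)/2+o(1)}$. Hence Proposition \ref{plateau} applies to $\rho$.

Next we show that $t\le w^2$. If $t>0$, the likelihood ratio of $\Nor(2w,t)$ to $\Nor(0,t)$ has second moment $e^{4w^2/t}$. The Cauchy--Schwarz inequality gives
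\[ (2Q)^{-2}\le\rho(x_1-w,\infty)^2\le e^{4w^2/t}\rho(x_1+w,\infty)\le e^{4w^2/t}e_n, \]
and the claim follows from $Q^2e_n\to0$. So $\Nor(0,t)$ gives mass at most $2e^{-\ell^2/2}\le e_n$ to $\{|x|>\ell w\}$. We deduce that $\widetilde\nu(x_1+2\ell w,\infty)\le2e_n$ and
\begin{equation}\label{flat}
 |\widetilde\nu(a,\infty)-1/Q|\le2e_n\quad\text{for all }a\in[x_1-\ell^{-4}/2,\ x_1-2\ell w].
\end{equation}
Since $2e_n<1/(2K)<1/Q-2e_n$, the point $\widehat x/|\tau|$ is within $2\ell w$ of $x_1$. The variance of $\widetilde\nu$ is $m_2(\nu_x)-t+O(n^{-\eps/5})$, so $\widehat\omega/|\tau|\in[1/\ell,\ell]$. Thus $(\widehat x-\widehat\omega\ell^{-6})/|\tau|$ is interior to the interval in \eqref{flat}. The mass computed in the last step is $1/Q+O(e_n)$. Its inverse is $Q+o(1)$, hence $\widehat Q=Q$. \qed

\section{Lower bound for all degree-based methods}\label{lower}

We adopt the assumptions of Theorem \ref{thlow}, with $\eps\le\frac12$ without loss of generality. In this section we redefine
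\[ \ell=\ln Q,\qquad J=\lfloor(1-\eps)J^*(\ell)\rfloor,\qquad\text{and we set}\quad\kappa=4\sqrt{\ell/Q}. \]
Note that $\kappa L^C\to0$ for every fixed $C$. We first show that $J$ moments do not distinguish $Q$ Gaussian variables from $Q+1$. We then show that the degrees reveal nothing more.

\subsection{Study of the moments of a Gaussian sample}

\begin{prop}\label{gauss}
Let $\xi_0,\dots,\xi_Q$ be i.i.d.\ standard Gaussian variables and let $u(x)=(x,x^2,\dots,x^J)$. The total variation distance between the laws of
\[ \frac1Q\sum_{r=1}^Qu(\xi_r)\qquad\text{and}\qquad\frac1{Q+1}\sum_{r=0}^Qu(\xi_r) \]
tends to zero as $Q\to\infty$.
\end{prop}

\begin{proof}
We increase the weight of $\xi_0$ continuously, and reproduce the effect by a small motion of the points which are not extreme. The cost of this motion is bounded by Gaussian integration by parts, as in Malliavin calculus \citep{nualart}.

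\medskip\noindent\textbf{1. Conditioning.} Define $R<R'$ by
\[ R^2/2=\ell-(\tfrac32+\eps)\ln\ell,\qquad R'^2/2=\ell-\tfrac{1-\eps}2\ln\ell. \]
Cut $[-R,R]$ into equal cells, of length between $\ell^{-(3+\eps)/2}$ and twice this value. For $r\in[Q]$ write $\xi_r=Y_r+hG_r$, where $h=\ell^{-4}$, and $Y_r\sim\Nor(0,1-h^2)$ and $G_r\sim\Nor(0,1)$ are independent. Let $B$ be the set of $r\in[Q]$ such that $Y_r$ lies in the middle half of a cell. W.h.p.:
\begin{enumerate}[(i)]
\item every cell $I$ contains at least $Q\ell^{-2}\sup_{x\in I}e^{-x^2/2}$ points $Y_r$ with $r\in B$;
\item $|\xi_0|\le\ell^{1/4}$, and $|\xi_r|\le R'$ for all $r\in[Q]\setminus B$;
\item $\sum_{r\in B}e^{Y_r^2/2}+\sum_{r\in[Q]\setminus B}e^{\xi_r^2/2}\le Q\ell$.
\end{enumerate}
Indeed, the count in (i) is binomial, with mean of order $Qe^{-x^2/2}\ell^{-(3+\eps)/2}\ge\ell^{\eps/2}$. There are at most $\ell^3$ cells, so Chernoff's bound suffices. Property (ii) follows from a union bound. For (iii), the terms with argument in $[-R',R']$ have total mean $O(Q\sqrt\ell)$.

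We condition on $\xi_0$, on $Y$ and on $(G_r)_{r\notin B}$, assuming (i)--(iii). The vector $G=(G_r)_{r\in B}$ remains standard Gaussian. Let $\chi=\prod_{r\in B}\chi_0(G_r)$, where $\chi_0$ is smooth with values in $[0,1]$, equals $1$ on $[-\ell,\ell]$, vanishes outside $[-2\ell,2\ell]$, and has $|\chi_0'|\le1$. Then
\begin{equation}\label{cutoff}
 \E(1-\chi)+\E|\nabla\chi|^2\le4Qe^{-\ell^2/2}\to0 .
\end{equation}
On the support of $\chi$, each $\xi_r$ with $r\in B$ stays in the cell of $Y_r$, and
\begin{equation}\label{expsum}
 \textstyle\sum_{r\in[Q]}e^{\xi_r^2/2}\le2Q\ell .
\end{equation}
The estimates of steps 2 to 4 are uniform on this support.

\medskip\noindent\textbf{2. Two norms on polynomials.} Let $k=\lceil\ell^{5/4}\rceil$ and $W(x)=(1-x^2/(4k))^k$. Then $W(x)=Q^{o(1)}e^{-x^2/4}$ on $[-R',R']$. For a polynomial $g$ of degree less than $J$, put
\[ Ag=(g(\xi_r))_{r\in B},\qquad\|g\|_*=\sqrt Q\sup_{[-R,R]}|gW| . \]
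By \eqref{expsum}, $|Ag|\le Q^{o(1)}\|g\|_*$. Conversely, choose in each cell the point $z=\xi_r$, $r\in B$, where $|g|$ is smallest. By (i), $\sqrt Q\,|g(z)W(z)|\le Q^{o(1)}|Ag|$. We apply Lemma \ref{sampling} to $gW$, rescaled to $[-1,1]$, with $a=\lfloor\ell/(\ln\ell)^2\rfloor$ and $\Delta=J+2k+a\le\ell^{3/2}$. This is allowed, because $Ra/(10\Delta^2)\ge\ell^{-3/2-o(1)}$ exceeds twice the length of a cell. As $(2\Delta)^a=Q^{o(1)}$, we obtain $\|g\|_*\le Q^{o(1)}|Ag|$.

Moreover $g'W=(gW)'-gW'$, and $|W'|\le RW$ on $[-R,R]$. Markov's polynomial inequality gives $\|g'\|_*\le Q^{o(1)}\|g\|_*$. Consequently
\begin{equation}\label{deriv}
 |Ag'|\le Q^{o(1)}|Ag| .
\end{equation}

\medskip\noindent\textbf{3. Size of the perturbation.} Define the linear form
\[ \omega(g)=\int_0^{\xi_0}g-\frac1Q\sum_{r=1}^Q\int_0^{\xi_r}g . \]
Suppose $\|g\|_*\le1$. On $[-R,R]$ we have $|g(x)|\le Q^{-1/2+o(1)}e^{x^2/4}$. By (ii) and \eqref{expsum}, the parts of the integrals inside $[-R,R]$ contribute at most $Q^{-1/2+o(1)}$ to $|\omega(g)|$.

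Outside $[-R,R]$ we use the extremal growth of Chebyshev polynomials and the bound $T_m(1+y)\le e^{m\sqrt{2y}}$. Since $R'/R-1\sim(1+\frac32\eps)\ln\ell/(2\ell)$, for $R\le|x|\le R'$ we get
\[ |g(x)|\le\frac{T_{J+2k}(R'/R)}{\sqrt Q\,W(x)}\le Q^{(1-\eps)\sqrt{1+3\eps/2}+o(1)}\le Q^{1-\eps/4+o(1)} . \]
By \eqref{expsum}, at most $2\ell^3$ of the $\xi_r$ lie outside $[-R,R]$. With step 2, this yields for every $g$
\begin{equation}\label{form}
 |\omega(g)|\le Q^{-\eps/4+o(1)}|Ag| .
\end{equation}

\medskip\noindent\textbf{4. The vector field.} The map $A$ is injective. Let $V$ be the unique vector in its range such that $\langle V,Ag\rangle=\omega(g)$ for all $g$. In any basis of the polynomials, $V=A(A^\top A)^{-1}\omega$. At a given point, choose a basis in which $A^\top A=I$. There $|V|=|\omega|\le Q^{-\eps/4+o(1)}$ by \eqref{form}. Differentiating with this basis held fixed, and writing $\partial_r=\partial/\partial\xi_r$ for $r\in B$, we find
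\[ |\partial_rV|\le3\|\partial_rA\|\,|\omega|+|\partial_r\omega| . \]
The only nonzero row of $\partial_rA$ is row $r$ of the map $g\mapsto Ag'$. By \eqref{deriv}, $\sum_r\|\partial_rA\|^2\le JQ^{o(1)}$. Also $\partial_r\omega$ is row $r$ of $-A/Q$, so $\sum_r|\partial_r\omega|^2=J/Q^2$. Hence
\begin{equation}\label{field}
 |V|^2+\sum_{r\in B}|\partial_rV|^2\le Q^{-\eps/2+o(1)} .
\end{equation}

\medskip\noindent\textbf{5. Interpolation.} For $t\in[0,1]$, let $S_t=\big(tu(\xi_0)+\sum_{r=1}^Qu(\xi_r)\big)/(Q+t)$. The definition of $V$, applied to the coordinates of $u'$, gives
\[ \frac{\partial S_t}{\partial t}=\frac Q{Q+t}\sum_{r\in B}\frac{V_r}h\,\frac{\partial S_t}{\partial G_r}. \]
Put $U=\chi V/h$ and $\delta(U)=\sum_{r\in B}(G_rU_r-\partial U_r/\partial G_r)$. For a smooth function $\varphi$ with $|\varphi|\le1$, integration by parts gives $|\frac d{dt}\E[\chi\varphi(S_t)]|\le\E|\delta(U)|$. We also have the standard inequality
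\[ \E\,\delta(U)^2\le\E|U|^2+\sum_{r\in B}\E|\partial U/\partial G_r|^2 . \]
Its right-hand side vanishes by \eqref{cutoff} and \eqref{field}, as $1/h=Q^{o(1)}$. Therefore $|\E\varphi(S_1)-\E\varphi(S_0)|\le2\E(1-\chi)+\E|\delta(U)|$ tends to zero, uniformly in $\varphi$ and in the conditioning.
\end{proof}

\subsection{Removal of the block structure}

Define $p'$ and $q'$ by
\[ p'-q'=(p-q)\sqrt{(Q-1)(Q+1)^2/Q^3},\qquad q'=\opi-(p'-q')/(Q+1). \]
They differ from $p$ and $q$ by $O(1/Q)$. By \eqref{params}, the models $(Q,p,q)$ and $(Q+1,p',q')$ have the same $\opi$ and the same $\sigma^2$, and $\tau'=\tau\sqrt{1-Q^{-2}}$. The constructions of this paragraph are written for the first model. They apply equally to the second, for which we use primes.

\begin{dfn}
The vector $N$ of class sizes is regular if $\max_r|N_r-n/Q|\le3\sqrt{n\ell/Q}$ and if $s_N=\frac1n\sum_r(N_r-n/Q)^2$ satisfies $|s_N-1|\le Q^{-1/4}$.
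\end{dfn}

By Proposition \ref{coupling}, $N$ is regular w.h.p. Fix labels with regular sizes. Let $\overline\mu$ be the average of the $\mu_i$ and let $a_i=(\mu_i-\overline\mu)/\sqrt n$. By \eqref{meanvar},
\begin{equation}\label{ai}
 \overline\mu=(n-1)\opi+o(1),\qquad a_i=\frac{(p-q)(N_{Z_i}-n/Q-s_N)}{\sqrt n},\qquad|a_i|\le\kappa .
\end{equation}

The equation $x(1-x)=\sigma^2$ has a root within $O(Q^{-1/2})$ of $\opi$. Move this root by $O(1/n)$ to a number $p^*$ such that $c_n=(n-1)(\opi-p^*)$ is an even integer. Then $v^*=p^*(1-p^*)=\sigma^2+O(1/n)$. The numbers $p^*$ and $c_n$ are common to the two models. Let $\lambda(x,t)=xe^t/(1-x+xe^t)$, and define $p_i$ and $b_i$ by
\[ p_i=p^*+\frac{a_i\sqrt n}{n-1}=\lambda(p^*,b_i). \]
Then $b_i=(p_i-p^*)/v^*+O(\kappa^2/n)$. As $\sum_ia_i=0$,
\begin{equation}\label{bi}
 \max_i|b_i|=O(\kappa/\sqrt n),\qquad\textstyle\sum_ib_i=O(\kappa^2).
\end{equation}
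Let $D^*$ be the degree sequence of a graph with independent edges of probabilities $\Pi^*_{ij}=\lambda(p^*,b_i+b_j)$, known as a $\beta$-model. A first order expansion gives $\E D_i^*+c_n=\mu_i+o(1)$, uniformly in $i$.

\begin{prop}\label{beta}
Uniformly over labels with regular sizes, the total variation distance between the law of $D$ given $Z$ and the law of $D^*+c_n\one$ tends to zero.
\end{prop}

\begin{proof}
We show that the logarithm of the likelihood ratio is close to a function with a very small gradient. Comparing two laws of degrees through such local variations is an idea also used by \citet{lw}. Everything is conditional on $Z$. Put $\Pi_{ij}=\pi_{Z_iZ_j}$, and let $\mathcal K$ be the convex set of $d\in\mathbb R^n$ such that
\[ |d_i-\mu_i|\le L\sqrt n\ \text{ for all }i,\qquad\Big|\sum_{i\in\mathcal C_r}(d_i-\mu_i)\Big|\le Ln/\sqrt Q\ \text{ for all }r . \]
By Hoeffding's inequality, $\mathcal K$ has probability $1-o(1)$ under both laws.

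\medskip\noindent\textbf{1. Tilting.} Let $\mathsf M(h)_i=\sum_{j\ne i}\lambda(\Pi_{ij},h_i+h_j)$, and define $\mathsf M^*$ likewise from $\Pi^*$. Let $q_0=\lim q$ and $\Sigma_0=q_0(1-q_0)((n-2)I+\one\one^\top)$. In the operator norm associated with $\|\cdot\|_\infty$, we have $\|\Sigma_0^{-1}\|=O(1/n)$. On a ball $\|h\|_\infty\le CL/\sqrt n$, the Jacobian matrices of $\mathsf M$ and $\mathsf M^*$ are within $o(n)$ of $\Sigma_0$. Their inverses are thus within $o(1/n)$ of $\Sigma_0^{-1}$, and on this ball
\begin{equation}\label{bilip}
 \|h-\tilde h\|_\infty\le O(1/n)\,\|\mathsf M(h)-\mathsf M(\tilde h)\|_\infty .
\end{equation}
If $C$ is large and $d\in\mathcal K$, the map $h\mapsto h-\Sigma_0^{-1}(\mathsf M(h)-d)$ is a contraction of the ball. So the equation $\mathsf M(h)=d$ has a solution $h(d)$ there, which is smooth in $d$. Similarly, $\mathsf M^*(h^*)+c_n\one=d$ has a solution $h^*(d)$.

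\medskip\noindent\textbf{2. The two tilts are close.} Write $h^*=h^*(d)$, $S=\sum_ih_i^*$ and $S_r=\sum_{i\in\mathcal C_r}h^*_i$. The equation for $h^*$ gives $d_i-\mu_i=\sigma^2(nh_i^*+S)+O(L^2)$. Summing over all nodes, and then over one class, we obtain
\[ S=O(L^2\sqrt Q),\qquad S_r=O(L^2/\sqrt Q). \]
Let $\zeta_{ij}=\Pi_{ij}(1-\Pi_{ij})-\Pi^*_{ij}(1-\Pi^*_{ij})$. For $|t|\le1$, the remainder $\lambda(x,t)-x-x(1-x)t$ is $O(t^2)$-Lipschitz in $x$. Hence
\[ \mathsf M(h^*)_i-d_i=o(1)+h_i^*\sum_{j\ne i}\zeta_{ij}+\sum_{j\ne i}\zeta_{ij}h_j^*+O\Big(\frac{L^2}n\sum_{j\neq i}|\Pi_{ij}-\Pi^*_{ij}|\Big). \]
We have $\Pi^*_{ij}(1-\Pi^*_{ij})=\sigma^2+O(\kappa/\sqrt n)$. With \eqref{meanvar}, this gives $\sum_j\zeta_{ij}=O(\kappa\sqrt n)$, so the second term is $O(\kappa L)$. It also gives $\zeta_{ij}=\zeta+\tilde\zeta\,\one_{Z_i=Z_j}+O(\kappa/\sqrt n)$, where $\zeta=O(1/Q)$ and $\tilde\zeta=O(1)$ do not depend on $i,j$. So the third term is $O(|S|/Q+|S_{Z_i}|+\kappa L)$. The last term is $O(L^2/\sqrt Q)$. All of them vanish, and \eqref{bilip} yields
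\begin{equation}\label{tilts}
 \sup_{d\in\mathcal K}\|h(d)-h^*(d)\|_\infty=o(1/n).
\end{equation}

\medskip\noindent\textbf{3. The likelihood ratio.} With $h=h(d)$, put
\[ \lambda_{ij}=\lambda(\Pi_{ij},h_i+h_j),\quad V_i=\sum_{j\ne i}\lambda_{ij}(1-\lambda_{ij}),\quad \mathcal I(d)=\langle h,d\rangle-\ln\E e^{\langle h,D\rangle}. \]
Define $V_i^*$ and $\mathcal I^*$ in the same way from $D^*+c_n\one$. Both laws are carried by the integer vectors with even sum. For such a vector $d\in\mathcal K$, $\Pb(D=d)$ equals $e^{-\mathcal I(d)}$ times the probability of $d$ under the edge probabilities $\lambda_{ij}$. By Proposition \ref{llt}, uniformly,
\[ \frac{\Pb(D=d)}{\Pb(D^*+c_n\one=d)}=e^{F(d)+o(1)},\qquad F=\mathcal I^*-\mathcal I+\frac12\sum_i(\ln V_i^*-\ln V_i). \]
The gradient of $\mathcal I^*-\mathcal I$ is $h^*-h$. Moreover
\[ \frac{\partial}{\partial h_i}\sum_j\ln V_j=\sum_{j\ne i}\lambda_{ij}(1-\lambda_{ij})(1-2\lambda_{ij})\Big(\frac1{V_i}+\frac1{V_j}\Big)=2(1-2q_0)+o(1). \]
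By step 1, the gradient of $\sum_j\ln V_j$ with respect to $d$ is $2(1-2q_0)\Sigma_0^{-1}\one+o(1/n)$ in sup norm. The same holds for $\sum_j\ln V_j^*$. With \eqref{tilts}, we get $\sup_{\mathcal K}\|\nabla F\|_\infty=o(1/n)$.

\medskip\noindent\textbf{4. Concentration.} As $\mathcal K$ is convex, $F$ is $o(1/n)$-Lipschitz on $\mathcal K$ for the $\ell^1$ norm. Extend it to $\mathbb R^n$ with the same constant, and let $F^*=F(D^*+c_n\one)$. Changing one of the $\binom n2$ edges changes $F^*$ by $o(1/n)$. The bounded differences inequality gives $\E e^{t(F^*-\E F^*)}\le e^{o(1)t^2}$, so $e^{F^*-\E F^*}\to1$ in $L^2$. Summing the identity of step 3 over $\mathcal K$, we find $1-o(1)=\Pb(D\in\mathcal K)=(1+o(1))e^{\E F^*}$. Hence $\E F^*\to0$, and the likelihood ratio restricted to $\mathcal K$ tends to $1$ in $L^1$.
\end{proof}

\subsection{Comparison through the moments}

\begin{prop}\label{compare}
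Let $N$ and $N'$ be regular size vectors for the two models, and put $\Delta_j=\frac1n\sum_ia_i^j-\frac1n\sum_i(a_i')^j$. Assume that, for every fixed $C$,
\begin{equation}\label{match}
 n\sum_{j\ge1}C^j\Delta_j^2/j!\to0 .
\end{equation}
Then the total variation distance between the law of $D$ given $N$ and the law of $D'$ given $N'$ tends to zero.
\end{prop}

We use two known results.
\begin{itemize}
\item \citet{mw}; see also \citet[formula (1.1)]{lw}. Let $d$ be an integer vector with even sum and average $\overline d$. Assume that $\vartheta=\overline d/(n-1)$ stays in a compact subset of $(0,1)$ and that $\max_i|d_i-\overline d|\le L\sqrt n$. Put $\gamma_2=(n-1)^{-2}\sum_i(d_i-\overline d)^2$. Then, uniformly, the number of graphs with degrees $d$ is equivalent to
\begin{equation}\label{enum}
 \sqrt2\exp\Big(\frac14-\frac{\gamma_2^2}{4\vartheta^2(1-\vartheta)^2}\Big)\big(\vartheta^\vartheta(1-\vartheta)^{1-\vartheta}\big)^{\binom n2}\prod_i\binom{n-1}{d_i}.
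\end{equation}
\item \citet[Theorem 1.2]{han}. Let $f_1,\dots,f_n$ be probability laws with $\max_{i,j}\chi^2(f_i\|f_j)\le\beta$, and let $\overline f$ be their average. Let $\mathsf B$ be the average of $f_{\varsigma(1)}\otimes\dots\otimes f_{\varsigma(n)}$ over all permutations $\varsigma$. Then
\begin{equation}\label{perm}
 \chi^2\big(\mathsf B\,\big\|\,\overline f^{\otimes n}\big)\le10\sum_{l=2}^n\beta^l .
\end{equation}
\end{itemize}

\begin{proof}
Let $f_i$ and $f_0$ be the binomial laws with $n-1$ trials and parameters $p_i$ and $p^*$. We first compare the permutation mixtures $\mathsf B$ and $\mathsf B'$ of the two models. The binomial theorem gives
\begin{equation}\label{kraw}
 \sum_x\frac{f_i(x)f_l(x)}{f_0(x)}=\Big(1+\frac{(p_i-p^*)(p_l-p^*)}{v^*}\Big)^{n-1},
\end{equation}
and the analogous identity holds for any three binomial laws with $n-1$ trials. In particular, \eqref{perm} applies with $\beta=O(\kappa^2)$.

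Let $\Psi(t)=\ln(1-p^*+p^*e^t)$, so that $f_i(x)/f_0(x)=e^{b_ix-(n-1)\Psi(b_i)}$. By \eqref{bi}, the average of these exponents is $O(\kappa^2)$ for $0\le x\le n-1$. Jensen's inequality gives $\overline f\ge f_0/2$. Expanding \eqref{kraw}, we obtain
\[ \chi^2\big(\overline f{}'\,\|\,\overline f\big)\le2\sum_x\frac{(\overline f-\overline f{}')^2}{f_0}=2\sum_{j\ge1}\binom{n-1}j\Big(\frac n{(n-1)^2v^*}\Big)^j\Delta_j^2=o(1/n). \]
So the $n$-fold products are at vanishing distance, and $\TV(\mathsf B,\mathsf B')\to0$ by \eqref{perm}.

Given $N$, the labels are uniformly permuted. By Proposition \ref{beta}, it suffices to compare the laws $\mathsf L$ and $\mathsf L'$ of the randomly permuted vectors $D^*$ and $D'^*$. Let $\mathcal R(d)$ be the probability of the degree sequence $d$ in the Erd\H{o}s--R\'enyi graph of parameter $p^*$, divided by $\prod_if_0(d_i)$. The law of $D^*$ and the product of the $f_i$ are obtained from these two reference laws by the same tilt $e^{\langle b,d\rangle}$. Hence
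\[ \mathsf L(d)=e^{-\Gamma}\,\mathcal R(d)\,\mathsf B(d),\qquad\Gamma=\sum_{i<j}\big(\Psi(b_i+b_j)-\Psi(b_i)-\Psi(b_j)\big), \]
and likewise for $\mathsf L'$, with the same function $\mathcal R$. By Taylor's formula and \eqref{bi},
\[ \Gamma=\frac{\Psi''(0)}2\sum_{i\ne j}b_ib_j+\frac{\Psi'''(0)}2\sum_{i\ne j}b_i^2b_j+O(\kappa^4)=o(1). \]
Fix $y>0$. Let $\mathcal T$ be the set of $d$ with $\max_i|d_i-\overline d|\le L\sqrt n$ and $|\vartheta-p^*|\le y/n$. Under $\mathsf L$ and $\mathsf L'$, the variable $\vartheta$ has mean $p^*+o(1/n)$ and variance $O(n^{-2})$. So the complement of $\mathcal T$ has probability at most $C/y^2+o(1)$. On $\mathcal T$, formula \eqref{enum} gives
\[ \mathcal R(d)\le2\exp\Big\{\binom n2\Big(\vartheta\ln\frac\vartheta{p^*}+(1-\vartheta)\ln\frac{1-\vartheta}{1-p^*}\Big)\Big\}\le2e^{Cy^2}. \]
Therefore $\sum_{d\in\mathcal T}|\mathsf L(d)-\mathsf L'(d)|\to0$. We conclude by letting $y\to\infty$.
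\end{proof}

\subsection{Proof of Theorem \ref{thlow}}

Let $\xi\in\mathbb R^Q$ and $\xi'\in\mathbb R^{Q+1}$ be the Gaussian vectors of Proposition \ref{coupling} for the two models. Since $\tau'/\tau=1+O(Q^{-2})$, the laws of $\tau'\xi'$ and $\tau\xi'$ are at total variation distance $O(Q^{-3/2})$. By Proposition \ref{gauss}, we can couple $\xi$ and $\xi'$ so that w.h.p.\ $\tau\xi$ and $\tau'\xi'$ have the same first $J$ empirical moments. The same is then true of the centered vectors, with coordinates $y_r=\tau(\xi_r-\overline\xi)$ and $y'_r=\tau'(\xi'_r-\overline{\xi'})$. Extend this coupling to $N$ and $N'$. W.h.p.\ both are regular and satisfy \eqref{cpl}.

On this event we check \eqref{match}. Let $a_{(r)}$ be the value of $a_i$ on class $r$. By \eqref{cpl} and \eqref{ai},
\[ |y_r|\le\kappa,\qquad\frac1Q\sum_r|a_{(r)}-y_r|\le\frac3{\sqrt n},\qquad\sum_r\Big|\frac{N_r}n-\frac1Q\Big|\le\frac{Q\kappa}{\sqrt n}. \]
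For $j\ge2$, it follows that
\[ \Big|\frac1n\sum_ia_i^j-\frac1Q\sum_ry_r^j\Big|\le\frac{Q\kappa^{j+1}+3j\kappa^{j-1}}{\sqrt n}\le\frac{Cj\ell\kappa}{\sqrt n}, \]
and similarly in the second model. Thus $\Delta_1=0$, $|\Delta_j|\le Cj\ell\kappa/\sqrt n$ for $2\le j\le J$, and $|\Delta_j|\le2\kappa^J$ for $j>J$. The left-hand side of \eqref{match} is then $O(\ell^2\kappa^2+n\kappa^{2J})$.

Now $\kappa^{2J}=e^{-(1-o(1))J\ell}$. By \eqref{scale} and the monotonicity of $\ell J^*(\ell)$,
\[ J\ell\ge\big((1-\eps)(1+\eps)^{5/2}-o(1)\big)\ln n, \]
and $(1-\eps)(1+\eps)^{5/2}>1$ for $0<\eps\le\frac12$. Hence \eqref{match} holds uniformly on the event considered. We apply Proposition \ref{compare} and average over the coupling. \qed

\section{Model selection in a fixed model}\label{fixed}

In a fixed model, the shifts due to the class sizes are of the same order as the spreading of the degrees. A compactness argument is then sufficient.

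\begin{lemma}\label{compact}
Let $(G_n)$ be mixtures of $Q$ Gaussian laws. Assume that the weights have positive limits, that the variances converge, and that the means stay at mutual distances at least $c>0$. Then no sequence $(G'_n)$ of mixtures of fewer than $Q$ Gaussian laws approaches $(G_n)$ in Kolmogorov distance, even along a subsequence.
\end{lemma}

\begin{proof}
Suppose the contrary. Along a further subsequence, all weights, variances and differences of means in the two mixtures converge in the extended real line. Group the components of $G_n$ whose means stay at bounded distance, and put the origin at one mean of a given group. Then $G_n$ converges vaguely to a positive combination of distinct Gaussian laws, one for each member of the group. The measures $G_n'$ have the same vague limit. A component of $G'_n$ tends to a Gaussian law if its mean and variance stay bounded, and to zero otherwise. Distinct Gaussian laws are linearly independent. So $G'_n$ has at least as many components at bounded distance from the group as the group has members. Summing over the groups gives at least $Q$ components.
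\end{proof}

\begin{proof}[Proof of Theorem \ref{thfix}]
Condition on labels such that $\max_r|N_r/n-\alpha_r|\le n^{-1/4}$, which holds w.h.p. Let $F_n$ be the empirical distribution function of the $D_i/\sqrt n$, and $\overline F_n$ its conditional mean. Let $G_n$ be the Gaussian mixture with weights $N_r/n$ whose $r$-th component has the conditional mean and variance of $D_i/\sqrt n$, $i\in\mathcal C_r$. This mean is $z_r=(\sum_sN_s\pi_{rs}-\pi_{rr})/\sqrt n$, and this variance tends to $\sum_s\alpha_s\pi_{rs}(1-\pi_{rs})$. If the limit is zero, the degrees of the class are constant. Otherwise the Berry--Esseen theorem applies. Hence $\|\overline F_n-G_n\|_\infty=O(n^{-1/2})$.

For $i\ne j$ and an integer $x$, the conditional covariance of $\one_{D_i\le x}$ and $\one_{D_j\le x}$ equals
\[ \mathrm{Var}(X_{ij})\,\Pb(D_i-X_{ij}=x)\,\Pb(D_j-X_{ij}=x)=O(1/n). \]
So $F_n$ and its left limits have variance $O(1/n)$ at every point. Using $\lceil n^{1/3}\rceil$ quantiles of $\overline F_n$ and monotonicity, we get $\|F_n-G_n\|_\infty=O_{\Pb}(n^{-1/3})$. In particular $\widetilde Q\le Q$ w.h.p.

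We now use the randomness of the labels. Let $r\ne r'$. If $\opi_r\ne\opi_{r'}$, then $|z_r-z_{r'}|\to\infty$ in probability. Otherwise $z_r-z_{r'}$ converges in law to a centered Gaussian variable of variance $\sum_s\alpha_s(\pi_{rs}-\pi_{r's})^2$, which is positive because the rows differ. Thus the lower limit of $\Pb(\min_{r\ne r'}|z_r-z_{r'}|\ge c)$ tends to $1$ as $c\to0$. On this event, by Lemma \ref{compact}, the distance from $G_n$ to the mixtures of fewer than $Q$ components is bounded below by a positive constant. Hence $\widetilde Q\ge Q$ w.h.p.
\end{proof}

\section{Conclusions}

Separability is not needed to select a fixed model from the degrees, as long as the rows of the connection matrix are distinct. Without it, however, no degree-based method can count a polynomial number of classes uniformly. In the dense planted partition model, the limit is $e^{(1+o(1))\Lambda_n}$, and the EC algorithm attains it.

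These results have a precise scope. They rely on the labels being drawn independently. The EC algorithm uses the equality of the proportions, and the threshold for a growing number of classes with unknown proportions is not determined here. The lower bound uses the fact that $p$ and $q$ are unknown, since otherwise $\opi$ would determine $Q$. Lastly, $\Lambda_n$ grows very slowly, and we make no claim about the performance of EC on graphs of practical size.

\appendix

\section{An inequality for polynomials bounded on a grid}

The following lemma is a variant, for irregular points, of an inequality of \citet{coppersmith}. In the appendices, $\pi$ is the usual constant.

\begin{lemma}\label{sampling}
Let $F$ be a real polynomial, and let $a\ge1$ and $\Delta\ge a+\deg F$ be integers. Assume that every closed subinterval of $[-1,1]$ of length $a/(10\Delta^2)$ contains a point where $|F|\le1$. Then $\sup_{[-1,1]}|F|\le2(2\Delta)^a$.
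\end{lemma}

\begin{proof}
The trigonometric polynomial $H(t)=F(\cos t)\sin^at$ has degree at most $\Delta$, and zeros of order at least $a$ at $0$ and $\pi$. Let $|H|$ reach its maximum $\|H\|>0$ at $t_0\in[0,\pi]$. By symmetry we may assume $t_0\le\pi/2$. Taylor's formula and Bernstein's inequality give $\|H\|\le(\Delta t_0)^a\|H\|/a!$, so $t_0\ge a/(e\Delta)$. By Bernstein's inequality again, $|H|\ge\|H\|/2$ on $[t_0,t_0+1/(2\Delta)]$. The cosine maps this interval onto an interval of length at least $a/(\pi e\Delta^2)\ge a/(10\Delta^2)$. Hence $\|H\|\le2$.

If $T$ is a trigonometric polynomial of degree less than $\Delta$, then $|T(t)\sin t|\le\Delta\,\mathrm{dist}(t,\pi\mathbb Z)\,\|T\sin\|$. So $\|T\|\le2\Delta\|T\sin\|$. We apply this $a$ times.
\end{proof}

\section{A local limit theorem for the degrees}

The Fourier method below is that of \citet{mw} and \citet{bh}. We give a proof because our edge probabilities are not those of a $\beta$-model.

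\begin{prop}\label{llt}
For each $q_0\in(0,1)$ there is a constant $c(q_0)>0$ with the following property. Let $(\lambda_{ij})_{i\ne j}$ be a sequence of symmetric arrays with entries in a fixed compact subset of $(0,1)$, such that $\max_i\sum_{j\ne i}|\lambda_{ij}-q_0|=o(n)$. Assume that the numbers $d_i=\sum_{j\ne i}\lambda_{ij}$ are integers with even sum. Put $v_{ij}=\lambda_{ij}(1-\lambda_{ij})$ and $V_i=\sum_{j\ne i}v_{ij}$. Then the graph with independent edges of probabilities $\lambda_{ij}$ satisfies
\[ \Pb(D=d)=(c(q_0)+o(1))\prod_i(2\pi V_i)^{-1/2}. \]
\end{prop}

\begin{proof}
Let $\phi(\theta)=\E e^{\mathrm i\langle\theta,D-d\rangle}$ and $\Omega=\{\theta\in[-\pi,\pi]^n:\sum_i\cos\theta_i\ge0\}$. By parity, $\phi$ is invariant under the shift by $\pi\one$. Hence $\Pb(D=d)=2(2\pi)^{-n}\int_\Omega\phi$. Moreover $|\phi|\le e^{-H}$, where
\[ H(\theta)=\sum_{i<j}v_{ij}\big(1-\cos(\theta_i+\theta_j)\big) \]
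has the same invariance. Define $\Sigma$ by $\theta^\top\Sigma\theta=\sum_{i<j}v_{ij}(\theta_i+\theta_j)^2$. Put $\mathcal Z=\int_{\mathbb R^n}e^{-\theta^\top\Sigma\theta/2}d\theta$ and, for fixed $M$, $\Omega_M=\{n\sum_i\theta_i^4\le M\}\subset\Omega$.

\medskip\noindent\textbf{1. Localization.} On $\Omega$, the average $\overline c$ of the $\cos\theta_i$ lies in $[0,1]$, so $|e^{\mathrm i\theta_i}-1|\le2|e^{\mathrm i\theta_i}-\overline c|$. Also
\begin{align*}
 2\sum_{i<j}\big(1-\cos(\theta_i+\theta_j)\big)&=\sum_{i<j}\big[(\cos\theta_i-\cos\theta_j)^2+(\sin\theta_i+\sin\theta_j)^2\big]\\
 &\ge(n-2)\sum_i|e^{\mathrm i\theta_i}-\overline c|^2 .
\end{align*}
Therefore $n|\theta|^2/C\le H\le Cn|\theta|^2$ on $\Omega$. Let $\nu$ be the probability measure on the torus with density proportional to $e^{-H}$. These bounds give $\E_\nu e^{H/2}\le C^n$, and so $\E_\nu H^2\le Cn^2$.

Let $H_i$ be the sum of the terms of $H$ which involve $\theta_i$. As a function of $\theta_i$, it equals its minimum plus $k(1-\cos(\theta_i-t))$, for some $k\ge0$ and $t$. Under $\nu$, given the other coordinates, the latter term has a second moment bounded uniformly in $k$. On $\Omega$, the minimum is at most the value at $\theta_i=0$, hence at most $C|\theta|^2\le CH/n$. By invariance, the bound $CH/n$ holds everywhere. Thus $\E_\nu H_i^2\le C$.

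Averaging $\theta_i^2\le C(1-\cos(\theta_i+\theta_j))+2\theta_j^2$ over $j$ gives $\theta_i^2\le C(H_i/n+H/n^2)$ on $\Omega$. By Markov's inequality, $\nu(\Omega\setminus\Omega_M)\le C/M$. On $\Omega_M$ we have $H\ge\theta^\top\Sigma\theta/2-CM$. Choosing a constant $M_0$ with $\nu(\Omega_{M_0})\ge1/4$, we deduce that $\int e^{-H}\le4e^{CM_0}\mathcal Z$. Consequently
\begin{equation}\label{outside}
 \int_{\Omega\setminus\Omega_M}|\phi|\le C\mathcal Z/M ,
\end{equation}
where $C$ does not depend on $M$.

\medskip\noindent\textbf{2. The main term.} Let $k_m(x)$ be the $m$-th cumulant of the Bernoulli law of parameter $x$, and let $E_m=\sum_{i<j}k_m(\lambda_{ij})(\theta_i+\theta_j)^m$. On $\Omega_M$ we have $|E_4|\le CM$ and $n\sum_i|\theta_i|^5\to0$. So, uniformly,
\[ \phi(\theta)=\exp\big(-\theta^\top\Sigma\theta/2-\mathrm iE_3/6+E_4/24+o(1)\big). \]
Let $\theta\sim\Nor(0,\Sigma^{-1})$ and $z_i=\sqrt{V_i}\,\theta_i$. The precision matrix of $z$ is $I+B$, where $B_{ii}=0$ and $B_{ij}=v_{ij}/\sqrt{V_iV_j}$. By assumption, $B-\one\one^\top/n\to0$ in Hilbert--Schmidt norm. One eigenvalue of $B$ thus tends to $1$. The others have a vanishing sum of squares and, as $B$ has zero trace, a sum tending to $-1$. Hence $\det(I+B)\to2/e$. Furthermore, the law of $z$ is at vanishing total variation distance from the law with density $\sqrt2\exp(-(\sum_iz_i)^2/(2n))$ with respect to $\Nor(0,I)$.

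Put $v=q_0(1-q_0)$, so that $V_i\sim nv$ uniformly. Under $\Nor(0,I)$, the law of large numbers gives $n\sum_i\theta_i^4\to3/v^2$ and $E_4\to6k_4(q_0)/v^2$ in probability. In $E_3$, replacing every product $z_i^2z_j$ with $i\ne j$ by $z_j$ causes a centered error of variance $O(1/n)$. It follows that
\[ E_3=k_3(q_0)v^{-3/2}\,n^{-1/2}\sum_i(z_i^3+3z_i)+o_{\Pb}(1). \]
The pair $(E_3,n^{-1/2}\sum_iz_i)$ therefore has a centered Gaussian limit. After the bounded change of density above, the two limits in probability are unchanged, and $E_3$ still has a centered Gaussian limit, which depends only on $q_0$. By bounded convergence, for $M>3/v^2$, the ratio $\mathcal Z^{-1}\int_{\Omega_M}\phi$ tends to a positive constant which depends only on $q_0$.

We conclude with \eqref{outside}, letting $M\to\infty$, since $\mathcal Z=(2\pi)^{n/2}\big(\det(I+B)\prod_iV_i\big)^{-1/2}$.
\end{proof}

\end{document}
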